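\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{I}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\MK}{\mathrm{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Se}{\Sigma_\varepsilon}
\newcommand{\ts}{\theta^\star}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\fro}[1]{\Vert #1\Vert_{\mathrm F}}
\newcommand{\tn}[1]{|\!|\!| #1|\!|\!|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{assum}{A\hspace{-4pt}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{Sharp Rates of Gaussian Approximation for Online Linear Regression in Growing Dimension}
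\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how the error of Gaussian approximation over convex sets for the last iterate of online least-squares SGD depends jointly on the constant stepsize $\alpha$ and the dimension $d$. For well-conditioned, possibly misspecified problems satisfying moment conditions of order eight, the error after burn-in is at most of order $\sqrt{\alpha}\,\fro{T}+\alpha d^{3/2}$, where $T$ is an explicit third-moment tensor. We prove a matching minimax lower bound. The worst-case rate is therefore $d\sqrt\alpha$, in place of the known bound $d^{5/2}\sqrt\alpha$, and it is $\alpha d^{3/2}$ for symmetric noise. With $n$ observations, this gives the rates $d\sqrt{\log n/n}$ and $d^{3/2}\log n/n$. A second bound, with an absolute constant, needs only three moments of the noise and allows arbitrary conditioning. The features may be unbounded throughout.
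\end{abstract}

\section{Introduction}
\label{sec:intro}
Confidence regions for stochastic gradient descent (SGD) are usually calibrated by a Gaussian limit. To know when this is justified, one needs a bound on the approximation error in terms of both the stepsize and the number of parameters. For the last iterate of online linear regression, Sheshukova, Durmus, Khusainov and Samsonov \cite{SDKS} proved such a bound over all convex sets. The purpose of this paper is to replace it by a sharp one.

Let $(X,Y)\in\R^d\times\R$ have law $\mathcal D$, and let $\ts$ minimize $\E[(Y-X^\top\theta)^2]$. Write
\[
r=Y-X^\top\ts,\qquad \varepsilon=rX,\qquad \Phi=\E[XX^\top],\qquad \Se=\E[\varepsilon\varepsilon^\top].
\]
The normal equations say that $\E\varepsilon=0$. We do not assume that $\E[r\mid X]=0$. Given observations $(X_k,Y_k)$, SGD with stepsize $\alpha$ computes
\begin{equation}
\label{eq:sgd}
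\theta_k=\theta_{k-1}-\alpha X_k(X_k^\top\theta_{k-1}-Y_k).
\end{equation}
For small $\alpha$ and large $n$, the vector $(\theta_n-\ts)/\sqrt\alpha$ is close in law to $\mathcal N(0,\Sigma)$, where $\Phi\Sigma+\Sigma\Phi=\Se$. We measure the error by
\[
\rho(\mu,\nu)=\sup\{|\mu(K)-\nu(K)|:\ K\subset\R^d\text{ convex and Borel}\}.
\]
This distance is affine invariant, so the quantity of interest is $\rho(U_n,\gamma)$, where
\[
U_n=\Sigma^{-1/2}(\theta_n-\ts)/\sqrt\alpha,\qquad \gamma=\mathcal N(0,\Id_d).
\]

Theorem~1 of \cite{SDKS} bounds $\rho(U_n,\gamma)$ by $C_1\sqrt\alpha$, plus terms of order $\alpha$ and terms that vanish as $n\to\infty$. When the eigenvalues of $\Phi$ and $\Se$ are of order one, $C_1$ is of order at least $d^{5/2}$. In this regime, under the moment conditions A\ref{A4} below, we show that
\begin{equation}
\label{eq:intro}
\rho(U_n,\gamma)\lesssim\sqrt\alpha\,\fro T+\alpha d^{3/2}
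\end{equation}
after a burn-in of order $\alpha^{-1}\log(1/\alpha)$, with a constant that depends on neither $d$ nor $\alpha$ (Theorem~\ref{th:sharp}). The tensor $T$ is defined in \eqref{eq:T}. It satisfies $\fro T\lesssim d$ in general and $\fro T\lesssim d^{3/4}$ for sub-Gaussian data, and it vanishes for symmetric noise. Theorem~\ref{th:lower} shows that \eqref{eq:intro} is optimal for every dimension, every $\alpha\le1/d$ and every prescribed bound on $\fro T$. Theorem~\ref{th:general} holds under assumptions weaker than those of \cite{SDKS} and already replaces $d^{5/2}$ by $d^{3/2}\log(2d)$.

\textbf{Notations.} We write $\norm\cdot$ for the Euclidean and operator norms and $\fro\cdot$ for the Frobenius norm of a tensor. A homogeneous polynomial $s\mapsto\ip{S}{s^{\otimes l}}$ is identified with the symmetric tensor $S$. The distance $\rho$ is also applied to signed measures, and to random vectors through their laws. The measure with density $h$ with respect to $\gamma$ is $h\gamma$. The letters $C,c$ denote positive absolute constants, and $C_\kappa,c_\kappa$ denote positive constants that depend only on $\kappa$. Their values may change from line to line.

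\section{Literature review}
\label{sec:review}
The closest work is \cite{SDKS}. It writes the iterate as an independent sum plus a remainder and applies the inequality of Shao and Zhang \cite{SZ}. Wei et al.\ \cite{WLLW} obtain the same dependence on $n$ in convex distance for strongly convex objectives. Wasserstein bounds for constant-stepsize methods, which also cover Markovian noise, are given in \cite{Wang,ZX,Seo}; the last two reach the order $\sqrt\alpha$. Linear functionals in growing dimension are studied in \cite{ABG}, and sharp rates for averaged iterates in \cite{BMNS}. For Gaussian regression errors independent of the design, Li and Wu \cite{LW} show that the stationary iterate is conditionally Gaussian, and deduce an error of exact order $\alpha$ in total variation for fixed $d$. Our bound of order $\alpha$ needs neither Gaussian errors nor their independence from the design.

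For sums of independent vectors $\xi_k$ with total covariance $\Id_d$, Bentkus \cite{Ben05} proved the bound $Cd^{1/4}\sum\E\norm{\xi_k}^3$. Ling \cite{Ling} and Zhilova \cite{Zhi} recently removed the factor $d^{1/4}$, and \cite{Zhi} also proves the sharp bound $C(\sum\E\norm{\xi_k}^4)^{1/2}$. The latter gives $d\sqrt\alpha$ for the linearized recursion, in which $X_kX_k^\top$ is replaced by $\Phi$. The iterate itself is not an independent sum. For nonlinear statistics, Cai, Yang and Zhang \cite{CYZ} have improved on \cite{SZ}. In our setting, the leading terms of their two inequalities are of order at least $d^{7/4}\sqrt\alpha$ and $d^{5/4}\sqrt\alpha$, before the remainder is taken into account.

We use none of these inequalities. Instead we construct a measure that one SGD step almost preserves. Several ingredients are classical. Summing a one-step defect along a chain is standard in Markov chain perturbation theory \cite{RS}. Recursive inequalities for the unknown distance are familiar from proofs of Berry--Esseen bounds such as \cite{Got}. Corrections to the invariant law of a small-step scheme appear in \cite{TT}, and normal and Edgeworth approximations for scalar perpetuities in \cite{Ger,BG}. We compute in the Bargmann--Fock space \cite{Bar} and use an identity of Newman and Shapiro \cite{NS}. The main new estimate is a contraction bound for the SGD kernel on Hermite polynomials of degree up to order $\log(1/\alpha)$, uniform in the dimension.

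\section{Sharp accuracy of normal approximation for linear regression}
\label{sec:main}
The following three assumptions are used throughout.

\begin{assum}
\label{A1}
The pairs $(X_k,Y_k)$, $k\ge1$, are independent with law $\mathcal D$, and $\theta_0$ is deterministic.
\end{assum}

\begin{assum}
\label{A2}
We have $\E\norm X^4<\infty$, $\E\norm\varepsilon^3<\infty$, $\Se\succ0$ and $a:=\lambda_{\min}(\Phi)>0$.
\end{assum}

\begin{assum}
\label{A3}
The stepsize $\alpha>0$ is such that $\alpha\,\E[\norm X^2XX^\top]\preceq\Phi$.
\end{assum}

For the sharp result we also fix the scale of the problem by a parameter $\kappa\ge1$.

\begin{assum}
\label{A4}
The eigenvalues of $\Phi$ and $\Se$ lie in $[\kappa^{-1},\kappa]$, and $Z=(X,\varepsilon)\in\R^{2d}$ satisfies
\[
\E[\norm Z^2ZZ^\top]\preceq\kappa d\,\Id_{2d},\qquad \E\norm Z^8\le\kappa d^4 .
\]
\end{assum}

\begin{remark}
The hypotheses of \cite{SDKS}, which include $\norm X\le c_\phi$ and $\alpha\le c_\phi^{-2}$, imply A\ref{A1}--A\ref{A3}. Condition A\ref{A3} is the relaxation proposed in their Remark~1. Given the eigenvalue bounds, A\ref{A4} holds with $\kappa$ independent of $d$ if $\norm X\le C\sqrt d$ and $\E[r^8\mid X]\le C$. It also holds if $\E\ip Zx^8\le C$ for all unit vectors $x$. In fixed dimension, A\ref{A4} only adds the existence of eighth moments.
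\end{remark}

Set $p=\Sigma^{-1/2}X$, $q=\Sigma^{1/2}X$ and $\xi=\Sigma^{-1/2}\varepsilon$. By \eqref{eq:sgd}, $(U_k)$ is the Markov chain obtained by iterating independent copies of the affine map
\begin{equation}
\label{eq:F}
F(x)=(\Id_d-\alpha pq^\top)x+\sqrt\alpha\,\xi .
\end{equation}
We denote its kernel by $\MK$. In these coordinates the normal and Lyapunov equations read
\begin{equation}
\label{eq:lyap}
\E\xi=0,\qquad \E[\xi\xi^\top]=\E[pq^\top+qp^\top].
\end{equation}
Since $\Sigma=\int_0^\infty e^{-t\Phi}\Se e^{-t\Phi}dt$, under A\ref{A4} the eigenvalues of $\Sigma$ lie in $[\kappa^{-2}/2,\kappa^2/2]$. Our bounds involve
\begin{equation}
\label{eq:T}
T(s)=\E\bigl[\ip\xi s^3-6\ip\xi s\ip ps\ip qs\bigr],\qquad
\zeta=\max\{\norm\xi,(\norm p\norm q)^{1/2}\}.
\end{equation}
The first term of $T$ is the skewness of the noise. The second vanishes in a well-specified model. Since $\xi=rp$, we have $T=0$ if $\E[r\mid X]=\E[r^3\mid X]=0$, and also if $(X,r)$ and $(-X,r)$ have the same law.

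\begin{proposition}
\label{prop:T}
Under A\ref{A2}, $\fro T\le7\,\E\zeta^3$ and $\fro T\le7\norm{\E[\xi\xi^\top]}^{1/2}(\E\zeta^4)^{1/2}$. Under A\ref{A4}, $\fro T\le C_\kappa d$. If in addition
\begin{equation}
\label{eq:marg}
\E|\ip Zx|^3\le\kappa\quad\text{for all unit vectors }x\in\R^{2d},
\end{equation}
then $\fro T\le C_\kappa d^{3/4}$.
\end{proposition}

The proof is in Appendix~\ref{app:aux}.

\subsection{Almost invariant measures}
Our starting point is that the convex distance is controlled by a single step of the chain, started from a smooth measure. Define
\[
V=\frac{\Tr\Se}{a},\qquad D=\sqrt d\,V\norm{\Sigma^{-1}},\qquad
w(x)=1+\frac{\norm{\Sigma^{1/2}x}}{\sqrt V},\qquad \norm\nu_w=\int w\,d|\nu| .
\]
From $\Tr\Se=2\Tr(\Phi\Sigma)$ we get $\Tr\Sigma\le V/2$. Hence $D\ge2$ and $\norm w_{L^2(\gamma)}\le2$. The initial condition enters through
\begin{equation}
\label{eq:Rn}
\cR_n=D^{1/4}\Bigl(1+\frac{\norm{\theta_0-\ts}}{\sqrt{\alpha V}}\Bigr)^{1/2}e^{-\alpha an/4}.
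\end{equation}

\begin{proposition}
\label{prop:transfer}
Assume A\ref{A1}--A\ref{A3}. Let $\mu$ be a signed measure with $\mu(\R^d)=1$ and $\norm{d\mu/d\gamma}_{L^3(\gamma)}\le2$. If $\norm{\mu\MK-\mu}_w\le\Delta$ for some $\Delta>0$, then for all $n\ge0$,
\[
\rho(U_n,\mu)\le C\,\frac{\Delta\log D}{\alpha a}+C\cR_n .
\]
\end{proposition}

The proof is in Appendix~\ref{app:stab}. All the smoothness is supplied by $\mu$, so the data may be discrete.

\subsection{Upper bounds for the last iterate}
The simplest choice is $\mu=\gamma$. By \eqref{eq:lyap}, the terms of order $\sqrt\alpha$ and $\alpha$ in its defect cancel.

\begin{proposition}
\label{prop:gauss}
Under A\ref{A2}, $\norm{\gamma\MK-\gamma}_w\le C\alpha^{3/2}\bigl(\fro T+\E[\zeta^3\min(1,\sqrt\alpha\,\zeta)]\bigr)$.
\end{proposition}

To remove the factor $\log D$, we correct $\gamma$ by a polynomial of growing degree. Its leading part is the cubic Hermite polynomial
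\begin{equation}
\label{eq:G}
h=G-\tfrac12\Tr\nabla^2G,\qquad
G(s)=\frac16\int_0^\infty T(e^{-tM}s)\,dt,\qquad M=\Sigma^{1/2}\Phi\Sigma^{-1/2}.
\end{equation}

\begin{proposition}
\label{prop:corr}
Assume A\ref{A4}. Then $\norm h_{L^2(\gamma)}\le C_\kappa\fro T$. Moreover, there is $\delta_0\in(0,1)$, depending only on $\kappa$, with the following property. If $\sqrt\alpha\fro T+\alpha d^{3/2}\le\delta_0$, then there is a signed measure $\mu$ with $\mu(\R^d)=1$ and $\norm{d\mu/d\gamma}_{L^3(\gamma)}\le2$ such that
\begin{align}
\norm{\mu\MK-\mu}_w&\le C_\kappa\,\alpha^{2+1/27}d^{3/2},\label{eq:corr1}\\
\norm{d\mu/d\gamma-1-\sqrt\alpha\,h}_{L^2(\gamma)}&\le C_\kappa\,\alpha\,(d^{3/2}+\fro T^2).\label{eq:corr2}
\end{align}
\end{proposition}

Propositions~\ref{prop:gauss} and~\ref{prop:corr} are proved in Appendix~\ref{app:proofs}. They lead to our two upper bounds.

\begin{theorem}
\label{th:general}
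Assume A\ref{A1}--A\ref{A3}. Then for all $n\ge0$,
\[
\rho(U_n,\gamma)\le\frac{C\sqrt\alpha\,\log D}{a}\Bigl(\fro T+\E[\zeta^3\min(1,\sqrt\alpha\,\zeta)]\Bigr)+C\cR_n .
\]
The expression in parentheses is at most $8\,\E\zeta^3$.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:transfer} with $\mu=\gamma$, and use Propositions~\ref{prop:gauss} and~\ref{prop:T}.
\end{proof}

\begin{theorem}
\label{th:sharp}
Assume A\ref{A1}--A\ref{A4}. Then for all $n\ge0$,
\begin{align}
\rho(U_n,\gamma)&\le C_\kappa\bigl(\sqrt\alpha\,\fro T+\alpha d^{3/2}\bigr)+C\cR_n,\label{eq:sharp}\\
\rho\bigl(U_n,(1+\sqrt\alpha\,h)\gamma\bigr)&\le C_\kappa\,\alpha\,\bigl(d^{3/2}+\fro T^2\bigr)+C\cR_n.\label{eq:edge}
\end{align}
\end{theorem}

\begin{proof}
We begin with \eqref{eq:edge}. Suppose first that $\sqrt\alpha\fro T+\alpha d^{3/2}\le\delta_0$, and take $\mu$ from Proposition~\ref{prop:corr}. Then $D\le C_\kappa d^{3/2}\le C_\kappa/\alpha$, so $\alpha^{1/27}\log D\le C_\kappa$. Proposition~\ref{prop:transfer} and \eqref{eq:corr1} give
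\[
\rho(U_n,\mu)\le C_\kappa\alpha d^{3/2}+C\cR_n .
\]
The convex distance between two measures is at most the $L^2(\gamma)$ distance between their densities. So \eqref{eq:corr2} yields \eqref{eq:edge}.

In the opposite case, $\alpha(d^{3/2}+\fro T^2)\ge\delta_0^2/4$. The left side of \eqref{eq:edge} is at most $1+\sqrt\alpha\norm h_{L^2(\gamma)}\le C_\kappa(1+\alpha\fro T^2)$, so \eqref{eq:edge} holds after enlarging $C_\kappa$.

Finally, \eqref{eq:sharp} is trivial if $\sqrt\alpha\fro T>1$. Otherwise it follows from \eqref{eq:edge} and $\norm h_{L^2(\gamma)}\le C_\kappa\fro T$.
\end{proof}

\subsection{Lower bounds for the last iterate}
Both terms of \eqref{eq:sharp} are needed, even for bounded features and a well-specified model.

\begin{theorem}
\label{th:lower}
There are absolute constants $\kappa_0$ and $c>0$ such that the following holds. For every $d\ge1$, $\alpha\in(0,1/d]$ and $t\in[0,d]$, there is a law $\mathcal D$ that satisfies A\ref{A2}--A\ref{A4} with $\kappa=\kappa_0$, has $\norm X=\sqrt d$ and $\fro T\le t$, and for which, under A\ref{A1} and for every $\theta_0$,
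\[
\liminf_{n\to\infty}\rho(U_n,\gamma)\ge c\min\{1,\ \sqrt\alpha\,t+\alpha d^{3/2}\}.
\]
For $t=0$ this law also satisfies \eqref{eq:marg}.
\end{theorem}

\begin{proof}
We use two models. In both, $\norm X^2=d$, $\Phi=\Id_d$, and $r$ is independent of $X$ with $\E r=0$, $\E r^2=2$ and $\E r^8\le C$. Then A\ref{A2}--A\ref{A4} hold with an absolute $\kappa_0$. Also $\Sigma=M=\Id_d$, $p=q=X$ and $T(s)=\E r^3\,\E\ip Xs^3$. Put $\beta=\alpha d^{3/2}$.

\emph{First model.} Let $X$ be uniform on $\{-1,1\}^d$ and $r\sim\mathcal N(0,2)$. Then $T=0$ and \eqref{eq:marg} holds. Let $\sigma^2=(1-\alpha d/2)^{-1}$, and let $U\sim\mathcal N(0,\sigma^2\Id_d)$ be independent of $(X,r)$. Given $X$, the vector $F(U)$ is centered Gaussian with covariance
\[
\sigma^2\bigl(\Id_d-\alpha(2-\alpha d)XX^\top\bigr)+2\alpha XX^\top=\sigma^2\Id_d .
\]
This is a special case of the conditional Gaussian identity in \cite{LW}. Thus $\mathcal N(0,\sigma^2\Id_d)$ is invariant, and by Lemma~\ref{lem:stab} it is the weak limit of $U_n$. Testing on the ball of radius $\sqrt d$ gives
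\begin{equation}
\label{eq:low1}
\liminf_n\rho(U_n,\gamma)\ge\PP\bigl(d-\beta\sqrt d/2<\chi_d^2\le d\bigr)\ge c\min(1,\beta).
\end{equation}
The last step holds because, by Stirling's formula, the density of $\chi^2_d$ is at least $c/\sqrt d$ on $[d-\sqrt d/2,d]$.

\emph{Second model.} Let $X$ be uniform on $\{\sqrt d\,e_1,\dots,\sqrt d\,e_d\}$. For $\lambda\in[0,1]$, let $r$ be the centered variable supported on the two roots of $x^2-\lambda x/2-2$. Then $|r|\le2$, $\E r^2=2$ and $\E r^3=\lambda$. Hence $T(s)=\lambda\sqrt d\sum_js_j^3$, $\fro T=\lambda d$, and
\[
h=\frac{\lambda d}{18}\,S_d,\qquad S_d(x)=\frac1{\sqrt d}\sum_{j=1}^d(x_j^3-3x_j).
\]
We claim that $m_d:=\sup_K|\int_KS_d\,d\gamma|$, the supremum over convex sets, is bounded below uniformly in $d$. The half-space $\{x_1\le0\}$ gives $m_d\ge(2\pi d)^{-1/2}$. For large $d$ we use a convex sublevel set, as is done for independent sums in \cite{Zhi}. Let $W_d(x)=d^{-1/2}\sum_j(e^{x_j}-\sqrt e)$. Under $\gamma$, the pair $(S_d,W_d)$ converges in law to a centered Gaussian pair $(S,W)$ with $\E[SW]=\sqrt e$. Since $S_d$ is bounded in $L^2(\gamma)$,
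\[
\int_{\{W_d\le0\}}S_d\,d\gamma\longrightarrow\E[S\ind_{W\le0}]<0 .
\]
The set $\{W_d\le0\}$ is convex, which proves the claim. With $y=\lambda d\sqrt\alpha$, the expansion \eqref{eq:edge} now gives absolute constants $c'$, $C'$ such that
\begin{equation}
\label{eq:low2}
\liminf_n\rho(U_n,\gamma)\ge c'y-C'(y^2+\beta).
\end{equation}

Choose $\lambda$ so that $y=\min\{\sqrt\alpha\,t,\,c'/(2C')\}$. Then $\lambda d\le t$. If $\beta\le c'y/(4C')$, we take the second model, and the right side of \eqref{eq:low2} is at least $c'y/4$. Otherwise we take the first model and use \eqref{eq:low1}. In either case the lower bound is at least a constant multiple of $\min(1,y+\beta)$, and hence of $\min(1,\sqrt\alpha\,t+\beta)$.
\end{proof}

\paragraph{Discussion.}
Suppose that the eigenvalues of $\Phi$ and $\Se$ are of order one. Then $c_\phi^2\ge\Tr\Phi\gtrsim d$ in \cite{SDKS}, and their constant $C_{\Delta,4}$ is of order $c_\phi^3\Tr\Se\gtrsim d^{5/2}$. If $\E\norm Z^3\lesssim d^{3/2}$, Theorem~\ref{th:general} gives $d^{3/2}\log(2d)\sqrt\alpha$. If $\E\norm Z^4\lesssim d^2$, it gives $d\log(2d)\sqrt\alpha$, which is optimal up to the logarithm by Theorem~\ref{th:lower}.

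Under A\ref{A4} there is no logarithm. For a known horizon $n\ge2$ with $d\le n$ and $\norm{\theta_0-\ts}\le n$, the choice $\alpha=8\log n/(an)$ makes $\cR_n\le C_\kappa/n$. Theorem~\ref{th:sharp} and Proposition~\ref{prop:T} then give the following rates.
\begin{center}
\begin{tabular}{lccc}
\hline
 & in terms of $\alpha$ & in terms of $n$ & tends to zero if\\
\hline
\cite[Theorem 1]{SDKS} & $d^{5/2}\sqrt\alpha$ & $d^{5/2}\sqrt{\log n/n}$ & $n/\log n\gg d^5$\\
A\ref{A4} & $d\sqrt\alpha$ & $d\sqrt{\log n/n}$ & $n/\log n\gg d^2$\\
A\ref{A4} and \eqref{eq:marg} & $d^{3/4}\sqrt\alpha$ & $d^{3/4}\sqrt{\log n/n}$ & $n/\log n\gg d^{3/2}$\\
A\ref{A4} and $T=0$ & $d^{3/2}\alpha$ & $d^{3/2}\log n/n$ & $n/\log n\gg d^{3/2}$\\
\hline
\end{tabular}
\end{center}
By Theorem~\ref{th:lower}, the rates $d\sqrt\alpha$ and $d^{3/2}\alpha$ are optimal. In the third row the resulting condition $\alpha d^{3/2}\to0$ is optimal, but we do not claim that the rate is. Both models simulated in \cite{SDKS} have conditionally Gaussian noise. So $T=0$ for them, and their error after burn-in is $O(\alpha)$.

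The term $\cR_n$ decays like $e^{-\alpha an/4}$, as does the initial-condition term in \cite{SDKS} for small $\alpha$. Unlike that term, it does not vanish at $\theta_0=\ts$. For this starting point our burn-in is therefore longer by a constant factor.

\section{Conclusion}
For well-conditioned online linear regression, the worst-case error of the Gaussian approximation over convex sets after burn-in is of order $\min\{1,\sqrt\alpha\,t+\alpha d^{3/2}\}$ among models with $\fro T\le t\le d$. The first term comes from skewness and misspecification. The second is already forced by the inflation of the stationary covariance. The proof also gives a one-term Edgeworth expansion without a Cram\'er condition. We have not optimized the dependence on $\kappa$, and we do not know whether the logarithm in Theorem~\ref{th:general} can be removed under three or four moments. The sharp dimension dependence for Markovian data also remains open.

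\appendix

\section{Hermite decompositions for one SGD step}
\label{app:dec}

\paragraph{Measures and power series.}
For a real power series $f(s)=\sum_{\mathbf m}f_{\mathbf m}s^{\mathbf m}$ on $\R^d$, put $\norm f^2=\sum_{\mathbf m}\mathbf m!\,f_{\mathbf m}^2$, and let $\ip\cdot\cdot$ be the associated inner product. If $\norm f<\infty$, let $\mu_f$ be the signed measure with $d\mu_f/d\gamma=\sum_{\mathbf m}f_{\mathbf m}\mathrm{He}_{\mathbf m}$, where $\mathrm{He}_{\mathbf m}$ are the monic Hermite polynomials. Their generating function and orthogonality give
\begin{equation}
\label{eq:iso}
\int e^{\ip sx-\norm s^2/2}\mu_f(dx)=f(s),\qquad
\norm{d\mu_f/d\gamma}_{L^2(\gamma)}=\norm f,\qquad \norm{\mu_f}_w\le2\norm f .
\end{equation}
In particular $\mu_1=\gamma$, $\mu_G=h\gamma$ and $\mu_f(\R^d)=f(0)$.

Let $\cH_i$ be the space of homogeneous polynomials of degree $i$. On it, $\norm f=\sqrt{i!}\,\fro f$. Write $\ell_x(s)=\ip xs$. Multiplication by $\ell_x$ is adjoint to the directional derivative $\partial_x$. For $f\in\cH_i$ we have $\sum_j\norm{\partial_jf}^2=i\norm f^2$. Therefore
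\begin{equation}
\label{eq:ladder}
\norm{\partial_xf}\le\sqrt i\,\norm x\norm f,\qquad \norm{\ell_xf}\le\sqrt{i+1}\,\norm x\norm f,
\end{equation}
and, for a random vector $x$ and a random variable $\chi\ge0$,
\begin{equation}
\label{eq:avg}
\E[\chi\norm{\partial_xf}^2]\le i\,\norm{\E[\chi xx^\top]}\,\norm f^2 .
\end{equation}

\paragraph{The action of one step.}
Put
\[
b=\sqrt\alpha\,\xi,\qquad u=(\alpha\norm q/\norm p)^{1/2}p,\qquad v=(\alpha\norm p/\norm q)^{1/2}q,\qquad z=\sqrt\alpha\,\zeta,
\]
with $u=v=0$ if $X=0$. Then $F(x)=(\Id_d-uv^\top)x+b$, and $b,u,v$ have norm at most $z$. Let $f$ be a polynomial. Substituting $F(x)$ in \eqref{eq:iso} gives
\begin{equation}
\label{eq:push}
\int e^{\ip s{F(x)}-\norm s^2/2}\mu_f(dx)=\Psi(s)\,(Bf)(s),
\end{equation}
where
\[
\Psi=\exp\bigl(\ell_b-\ell_u\ell_v+\tfrac12\norm v^2\ell_u^2\bigr),\qquad
(Bf)(s)=f(s-\ell_u(s)v),\qquad Bf=\sum_{k\ge0}\frac{(-1)^k}{k!}\ell_u^k\partial_v^kf .
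\]

Let $\Psi_l$ be the part of $\Psi$ of degree $l$. It is a linear combination of terms $\norm v^{2j}\ell_{x_1}\cdots\ell_{x_l}$ with $j\ge0$ and $x_1,\dots,x_l\in\{b,u,v\}$. The coefficients are deterministic, and their absolute values sum to at most $c_l$, the coefficient of $t^l$ in $\exp(t+3t^2/2)$. Evaluating this series at $t=\sqrt l$ shows that
\begin{equation}
\label{eq:cl}
c_l\le C_0^l/\sqrt{l!},\qquad C_0=e^{5/2}.
\end{equation}
By \eqref{eq:ladder}, on the event $\{z\le1\}$ we have
\begin{equation}
\label{eq:Psi}
\norm{\Psi_lf}\le(C_0z)^l\binom{i+l}{l}^{1/2}\norm f,\qquad f\in\cH_i .
\end{equation}

\paragraph{Truncation.}
Fix $0<\tau\le1/(4C_0)$ and put $\omega=\E[(1+z^3)\ind_{z>\tau}]$. Let $\bar\MK$ be the kernel that applies $F$ when $z\le\tau$ and the identity otherwise. On $\{z\le\tau\}$, the norm of $\Psi\,Bf$ is bounded by a deterministic constant, by \eqref{eq:Psi} and $\binom{i+l}l\le2^{i+l}$. So \eqref{eq:push} and uniqueness of Laplace transforms show that $F$ maps $\mu_f$ to $\mu_{\Psi Bf}$ on this event. Taking expectations, $\mu_f\bar\MK=\mu_{\cP f}$, where
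\begin{equation}
\label{eq:P}
\cP f=f+\sum_{l\ge1}H_lf+\sum_{l\ge0,\,k\ge1}\frac{(-1)^k}{k!}Q_{l,k}f,
\end{equation}
with $H_l=\E[\ind_{z\le\tau}\Psi_l]$ and $Q_{l,k}f=\E[\ind_{z\le\tau}\Psi_l\,\ell_u^k\partial_v^kf]$.

We have $\Sigma^{1/2}F(x)=(\Id_d-\alpha XX^\top)\Sigma^{1/2}x+\Sigma^{1/2}b$, with $\alpha\norm X^2=\ip uv\le z^2$ and $\norm\Sigma\le V$. Hence $w(F(x))\le(1+z+z^2)w(x)$, and so $\norm{\mu_f\MK-\mu_f\bar\MK}_w\le C\omega\norm f$. Together with \eqref{eq:iso}, this gives
\begin{equation}
\label{eq:defect}
\norm{\mu_f\MK-\mu_f}_w\le2\norm{\cP f-f}+C\omega\norm f .
\end{equation}
Finally, \eqref{eq:lyap} and \eqref{eq:T} identify the first three coefficients:
\begin{equation}
\label{eq:H123}
\begin{aligned}
H_1&=-\E[\ind_{z>\tau}\ell_b],\\
H_2&=\tfrac12\E[\ind_{z\le\tau}\norm v^2\ell_u^2]-\E[\ind_{z>\tau}(\tfrac12\ell_b^2-\ell_u\ell_v)],\\
H_3&=\tfrac16\alpha^{3/2}T+\tfrac12\E[\ind_{z\le\tau}\norm v^2\ell_b\ell_u^2]-\E[\ind_{z>\tau}(\tfrac16\ell_b^3-\ell_b\ell_u\ell_v)].
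\end{aligned}
\end{equation}
Each expectation over $\{z>\tau\}$ in \eqref{eq:H123} has norm at most $C\omega$.

\section{Proofs of the one-step bounds}
\label{app:proofs}

\textbf{Proof of Proposition~\ref{prop:gauss}.}
Take $f=1$ and $\tau=1/(4C_0)$. Then $\cP1-1=\sum_{l\ge1}H_l$. By \eqref{eq:Psi}, $\sum_{l\ge4}\norm{H_l}\le C\,\E[z^4\ind_{z\le\tau}]$. With \eqref{eq:H123}, this gives
\[
\norm{\cP1-1}\le C\bigl(\alpha^{3/2}\fro T+\E[z^4\ind_{z\le\tau}]+\omega\bigr).
\]
The last two terms are at most $C\,\E[z^3\min(1,z)]$. Now apply \eqref{eq:defect}. \qed

\medskip
\noindent\textbf{Proof of Proposition~\ref{prop:corr}.}

\emph{Step 1: the drift.} Let $L=\E[\ell_p\partial_q]$, so that $(Lf)(s)=\ip{Ms}{\nabla f(s)}$ and $\alpha L=\E[\ell_u\partial_v]$. This operator preserves each $\cH_i$. For $f\in\cH_i$, \eqref{eq:lyap} and $\E[\xi\xi^\top]\succeq c_\kappa\Id_d$ give the first bound below, and \eqref{eq:avg} with the Cauchy--Schwarz inequality gives the second:
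\begin{equation}
\label{eq:L}
\ip f{Lf}=\E\ip{\partial_pf}{\partial_qf}=\tfrac12\E\norm{\partial_\xi f}^2\ge c_\kappa i\norm f^2,\qquad
\norm{Lf}\le C_\kappa i\norm f .
\end{equation}
By \eqref{eq:G}, $LG=-\frac16\int_0^\infty\frac d{dt}T(e^{-tM}\cdot)\,dt=T/6$. Hence $\norm h_{L^2(\gamma)}=\norm G\le C_\kappa\fro T$, which is the first claim.

\emph{Step 2: parameters.} Set
\[
\beta=\alpha d^{3/2},\quad \delta=\sqrt\alpha\fro T+\beta,\quad \tau=\alpha^{1/27},\quad
N=\lceil3\log_2(1/\alpha)\rceil,\quad \sigma=\sqrt{\alpha d}+\beta\tau .
\]
Assume $\delta\le\delta_0<1$. Then $\alpha\le\delta_0$ and $d\le\alpha^{-2/3}$, so $\sqrt{\alpha d}\le\alpha^{1/6}$ and $\sigma\le2\tau$. By decreasing $\delta_0$ we can make $N^2\tau$ as small as we wish. In particular we may assume that $N\ge3$ and $4C_0\tau\sqrt{N+1}\le1$.

The ratio $\norm q/\norm p$ lies between the extreme eigenvalues of $\Sigma$. So A\ref{A4} gives
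\begin{equation}
\label{eq:mom}
\norm{\E[z^jxx^\top]}\le C_\kappa\alpha(\alpha d)^{j/2},\qquad x\in\{b,u,v\},\quad j=0,1,2,
\end{equation}
where the case $j=1$ follows from the other two by Cauchy--Schwarz. Since $\alpha^2d^{5/2}\le\alpha^{1/3}=\tau^9$, we also have
\begin{equation}
\label{eq:omega}
\omega\le2\tau^{-8}\E z^8\le C_\kappa\tau^{-8}\alpha^4d^4\le C_\kappa\alpha\beta\tau .
\end{equation}

\emph{Step 3: the coefficients $H_l$.} We use the norm $\norm\cdot_*$ defined in Appendix~\ref{app:aux}. Lemma~\ref{lem:tensor} and \eqref{eq:mom} give
\begin{equation}
\label{eq:Hstar}
\norm{H_3}_*\le C_\kappa\alpha\sqrt{\alpha d},\qquad \norm{H_l}_*\le C_\kappa c_l\tau^{l-4}\alpha^2d\quad(l\ge4).
\end{equation}
They also bound the norms $\norm\cdot_*$ of the two expectations over $\{z\le\tau\}$ in \eqref{eq:H123} by $C_\kappa\alpha^2d$. Now use $\norm H\le\sqrt{l!\,d}\,\norm H_*$ for $H\in\cH_l$, together with \eqref{eq:cl} and \eqref{eq:omega}. We obtain
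\begin{equation}
\label{eq:Hnorm}
\norm{H_1}+\norm{H_2}+\norm{H_3-\tfrac16\alpha^{3/2}T}\le C_\kappa\alpha\beta,\qquad
\norm{H_l}\le C_\kappa C_0^l\tau^{l-4}\alpha\beta\quad(l\ge4).
\end{equation}
For a power series with homogeneous parts $f_i$, define $\tn f=\sum_{i\ge0}2^i\norm{f_i}$. Then \eqref{eq:Hnorm} implies
\begin{equation}
\label{eq:source}
\tn{\cP1-1-\tfrac16\alpha^{3/2}T}\le C_\kappa\alpha\beta .
\end{equation}

\emph{Step 4: comparison of $\cP$ with $\Id-\alpha L$.} Let $\mathcal E=\cP-\Id+\alpha L$. We claim that
\begin{equation}
\label{eq:E}
\tn{\mathcal Ef}\le C_\kappa\alpha\,(i\delta+i^3\sigma)\,\tn f,\qquad f\in\cH_i,\quad 1\le i\le N .
\end{equation}
Let $\norm f=1$. The terms $H_lf$ and $Q_{l,k}f$ in \eqref{eq:P} lie in $\cH_{i+l}$, so we must sum their norms with weights $2^l$.

For $H_lf$ we use Lemma~\ref{lem:mult} with \eqref{eq:Hstar} and \eqref{eq:Hnorm}. We apply the second inequality of the lemma for $l=3,4$ and the first for all other $l$. This gives
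\begin{align*}
\sum_{l\ge1}2^l\norm{H_lf}
&\le C_\kappa\alpha\Bigl(i\beta+\sqrt i\,\delta+i^2\sqrt{\alpha d}+\beta\sum_{l\ge5}(2C_0\sqrt{i+1})^l\tau^{l-4}\Bigr)\\
&\le C_\kappa\alpha\,(i\delta+i^3\sigma).
\end{align*}
Next, $\alpha Lf-Q_{0,1}f=\E[\ind_{z>\tau}\ell_u\partial_vf]$ has norm at most $i\omega\le C_\kappa\alpha i\sigma$.

It remains to treat $Q_{l,k}f$ for $k\ge1$ and $m:=l+2k\ge3$. Each term of $\Psi_l\ell_u^k\partial_v^k$ is a product of $m$ operators, times a factor $\norm v^{2j}\le1$. The leftmost operator is $\ell_x$ for some $x\in\{b,u,v\}$, and the rightmost is $\partial_v$. Pair the term with a deterministic unit vector $g\in\cH_{i+l}$, move $\ell_x$ onto $g$, and bound the $m-2$ inner operators by \eqref{eq:ladder}. This produces $m-2$ square roots of degrees, multiplied by
\[
\E\bigl[\ind_{z\le\tau}z^{m-2}\norm{\partial_xg}\norm{\partial_vf}\bigr]\le C_\kappa\tau^{m-3}\alpha\sqrt{\alpha d}\,\sqrt{i+l}\,\sqrt i .
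\]
Here we used Cauchy--Schwarz, \eqref{eq:avg} with $\chi=z$, and \eqref{eq:mom}. The product of all $m$ square roots of degrees is at most $i^k\sqrt{(i+l)!/i!}\le\sqrt{l!}\,(i+1)^{m/2}$. By \eqref{eq:cl},
\[
\norm{Q_{l,k}f}\le C_\kappa\alpha\sqrt{\alpha d}\;C_0^l\,(i+1)^{m/2}\tau^{m-3}.
\]
At most $m$ pairs $(l,k)$ share a value of $m$. The weighted sum of these terms is therefore at most
\[
C_\kappa\alpha\sqrt{\alpha d}\sum_{m\ge3}m\,(2C_0\sqrt{i+1})^m\tau^{m-3}\le C_\kappa\alpha\,i^{3/2}\sigma .
\]
This proves \eqref{eq:E}.

\emph{Step 5: contraction.} Since $\alpha N$ is small, \eqref{eq:L} gives $\norm{(\Id-\alpha L)f}\le(1-c_\kappa\alpha i)\norm f$ for $f\in\cH_i$ and $1\le i\le N$. By \eqref{eq:E}, $\tn{\mathcal Ef}\le C_\kappa\alpha i(\delta+2N^2\tau)\tn f$ for such $f$. Choose $\delta_0$ so small that the coefficient in this bound is at most half of the gain $c_\kappa\alpha i$. Summing over homogeneous parts, we get
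\begin{equation}
\label{eq:contr}
\tn{\cP f}\le(1-c_\kappa\alpha)\tn f,\qquad f\in\mathcal V:=\cH_1\oplus\dots\oplus\cH_N .
\end{equation}
Let $\Pi$ discard the terms of degree above $N$. By \eqref{eq:P}, $\cP$ preserves the constant term. So $\mathcal S(g)=\Pi\cP(1+g)-1$ maps $\mathcal V$ to itself, and by \eqref{eq:contr} it is a contraction. Its fixed point $g$ satisfies
\[
\tn{g-g'}\le(c_\kappa\alpha)^{-1}\tn{\mathcal S(g')-g'}\qquad\text{for all }g'\in\mathcal V .
\]
Take $g'=\sqrt\alpha\,G$. Since $LG=T/6$,
\[
\mathcal S(g')-g'=\Pi\bigl(\cP1-1-\tfrac16\alpha^{3/2}T+\sqrt\alpha\,\mathcal EG\bigr).
\]
By \eqref{eq:source} and \eqref{eq:E} with $i=3$,
\begin{equation}
\label{eq:gG}
\tn{g-\sqrt\alpha\,G}\le C_\kappa\bigl(\beta+(\delta+\sigma)\sqrt\alpha\fro T\bigr)\le C_\kappa\bigl(\beta+\alpha\fro T^2\bigr).
\end{equation}
The last step uses $\sqrt\alpha\fro T\le1$ and $\sqrt{\alpha d}\,\sqrt\alpha\fro T\le C_\kappa\beta$, which holds by Proposition~\ref{prop:T}. In particular $\tn g\le C_\kappa\delta\le1$ if $\delta_0$ is small enough.

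\emph{Step 6: conclusion.} Let $f=1+g$ and $\mu=\mu_f$. Then $\mu(\R^d)=1$, and \eqref{eq:corr2} follows from \eqref{eq:gG} and \eqref{eq:iso}. Gaussian hypercontractivity \cite[Chapter~5]{Jan} states that $\norm\varphi_{L^3(\gamma)}\le2^{i/2}\norm\varphi_{L^2(\gamma)}$ for every linear combination $\varphi$ of Hermite polynomials of degree $i$. Hence $\norm{d\mu/d\gamma}_{L^3(\gamma)}\le\tn f\le2$.

The fixed point equation says that $\cP f-f=(\Id-\Pi)\cP f$. By \eqref{eq:source} and \eqref{eq:contr},
\[
\norm{\cP f-f}\le2^{-N}\tn{\cP f}\le C_\kappa\alpha^3\le C_\kappa\alpha\beta\tau .
\]
Inserting this and \eqref{eq:omega} into \eqref{eq:defect} gives \eqref{eq:corr1}. \qed

\section{Auxiliary results on tensors and polynomials}
\label{app:aux}

\textbf{Proof of Proposition~\ref{prop:T}.}
The tensor $T$ is the symmetrization of $\E[\xi\otimes J]$, where $J=\xi\otimes\xi-6\,p\otimes q$ satisfies $\fro J\le7\zeta^2$. Symmetrization does not increase the Frobenius norm, so $\fro T\le7\,\E\zeta^3$. For a tensor $A$ with $\fro A=1$, write $A\xi$ for its contraction with $\xi$ in the first index. Then
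\[
\E\ip A{\xi\otimes J}\le(\E\fro{A\xi}^2)^{1/2}(\E\fro J^2)^{1/2}\le7\norm{\E[\xi\xi^\top]}^{1/2}(\E\zeta^4)^{1/2}.
\]
Under A\ref{A4} the right side is at most $C_\kappa d$. Finally, assume \eqref{eq:marg}. Let $x_1,x_2,x_3\in\{\xi,p,q\}$, and let primes denote an independent copy of the triple. By H\"older's inequality and conditioning on the copy,
\[
\fro{\E[x_1\otimes x_2\otimes x_3]}^2=\E\prod_{j=1}^3\ip{x_j}{x_j'}\le\max_j\E|\ip{x_j}{x_j'}|^3\le C_\kappa\max_j\E\norm{x_j'}^3\le C_\kappa d^{3/2}.
\]
This gives the last claim. \qed

\medskip
Let $S$ be a tensor of order $l\ge2$. Splitting its indices into two nonempty groups turns it into a matrix. Let $\norm S_*$ be the largest operator norm of these matrices. This norm is invariant under permutations of the indices, so symmetrization does not increase it. A splitting with a single index in one group has rank at most $d$, and hence $\fro S\le\sqrt d\,\norm S_*$.

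\begin{lemma}
\label{lem:tensor}
Let $l\ge2$ and $x_1,\dots,x_l\in\{b,u,v\}$. Let $\chi\ge0$ be a random variable with $\E[\chi z^l]<\infty$. Then
\[
\norm{\E[\chi\,\ell_{x_1}\cdots\ell_{x_l}]}_*\le\max_{x\in\{b,u,v\}}\norm{\E[\chi z^{l-2}xx^\top]} .
\]
\end{lemma}

\begin{proof}
It suffices to treat $S=\E[\chi\,x_1\otimes\dots\otimes x_l]$. Fix a splitting, and tensors $A$, $A'$ of unit Frobenius norm on the two groups. Choose a factor $x$ from the first group and a factor $x'$ from the second. The other factors have norm at most $z$, so
\[
|\ip S{A\otimes A'}|\le\E\bigl[\chi z^{l-2}\fro{Ax}\fro{A'x'}\bigr],
\]
where $Ax$ and $A'x'$ are the contractions in the chosen indices. Conclude by Cauchy--Schwarz and $\E[\chi z^{l-2}\fro{Ax}^2]\le\norm{\E[\chi z^{l-2}xx^\top]}$.
\end{proof}

\begin{lemma}
\label{lem:mult}
Let $H\in\cH_l$ and $f\in\cH_i$. Then $\norm{Hf}\le(i+1)^{l/2}\norm H\norm f$. If $l\in\{3,4\}$, then also
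\[
\norm{Hf}\le\bigl(\sqrt{i+1}\,\norm H+Ci^2\norm H_*\bigr)\norm f .
\]
\end{lemma}

\begin{proof}
The tensor of $Hf$ is the symmetrization of $H\otimes f$. So $\norm{Hf}^2\le\binom{i+l}l\norm H^2\norm f^2$, and $\binom{i+l}l\le(i+1)^l$.

For the second bound, note that the adjoint of multiplication by a polynomial $H$ is $H(\partial)$. Applying the Leibniz rule to $\ip f{H(\partial)(Hf)}$ gives the Newman--Shapiro identity
\[
\norm{Hf}^2=\sum_{\mathbf m}\frac1{\mathbf m!}\norm{(\partial^{\mathbf m}H)(\partial)f}^2 .
\]
Let $A_i$ be the norm of multiplication by $H$ on $\cH_i$, with $A_i=0$ for $i<0$. The term $\mathbf m=0$ is at most $A_{i-l}^2\norm f^2$. The terms with $|\mathbf m|=l$ sum to $\norm H^2\norm f^2$. For $0<k<l$, write $H_{IJ}$ for the entries of the tensor $H$, where $I$ and $J$ are index sequences of lengths $k$ and $l-k$. The terms with $|\mathbf m|=k$ sum to
\[
\frac1{k!}\Bigl(\frac{l!}{(l-k)!}\Bigr)^2\sum_I\Bigl\Vert\sum_JH_{IJ}\,\partial_Jf\Bigr\Vert^2
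\le C\norm H_*^2\sum_J\norm{\partial_Jf}^2\le Ci^{\,l-k}\norm H_*^2\norm f^2 .
\]
Thus $A_i^2\le A_{i-l}^2+\norm H^2+Ci^3\norm H_*^2$. By induction, $A_i^2\le(i+1)\norm H^2+Ci^4\norm H_*^2$.
\end{proof}

\section{Stability of the chain and proof of Proposition~\ref{prop:transfer}}
\label{app:stab}
The next lemma follows from the standard mean-square contraction, which is also used in \cite{SDKS}. Write $E_k=De^{-\alpha ak}$.

\begin{lemma}
\label{lem:stab}
Assume A\ref{A1}--A\ref{A3}. Then $\alpha a\le1$, and $\MK$ has a unique invariant law $\pi$. For every $x\in\R^d$ and $k\ge0$, there is a coupling $(W,W')$ of $\MK^k(x,\cdot)$ and $\pi$ with
\[
\E\norm{W-W'}^2\le d^{-1/2}E_k\,w(x)^2 .
\]
\end{lemma}

\begin{proof}
By A\ref{A3}, $\E\norm{(\Id_d-\alpha XX^\top)y}^2\le\norm y^2-\alpha y^\top\Phi y\le(1-\alpha a)\norm y^2$ for all $y$. In particular $\alpha a\le1$. The terms of the series
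\[
\Xi=\sqrt\alpha\sum_{j\ge1}(\Id_d-\alpha X_1X_1^\top)\cdots(\Id_d-\alpha X_{j-1}X_{j-1}^\top)\,\varepsilon_j
\]
are martingale differences. So it converges in $L^2$, with $\E\norm\Xi^2\le\alpha\sum_{j\ge0}(1-\alpha a)^j\Tr\Se=V$. The law $\pi$ of $\Sigma^{-1/2}\Xi$ is invariant. Run two chains for $k$ steps with the same observations, one from $x$ and one from $\pi$. Their endpoints satisfy
\[
\E\norm{\Sigma^{1/2}(W-W')}^2\le(1-\alpha a)^k\bigl(\norm{\Sigma^{1/2}x}+\sqrt V\bigr)^2,
\]
which gives the stated bound. It follows that $\MK^k(x,\cdot)\to\pi$ weakly for every $x$, so $\pi$ is unique.
\end{proof}

\noindent\textbf{Proof of Proposition~\ref{prop:transfer}.}
Let $\rho_*=\rho(\pi,\mu)$ and $\epsilon=\Delta\log D/(\alpha a)$. For a convex set $K$ and $\eta>0$, the sets
\[
K^\eta=\{x:\operatorname{dist}(x,K)\le\eta\},\qquad K^{-\eta}=\{x:\operatorname{dist}(x,K^c)>\eta\}
\]
are convex. Ball's bound on Gaussian perimeter \cite{Ball}, in the form used in \cite{Ben03}, states that $\gamma(K^\eta\setminus K^{-\eta})\le Cd^{1/4}\eta$. We write $\eta=d^{-1/4}y$ with $y>0$. By H\"older's inequality,
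\begin{equation}
\label{eq:shell}
|\mu|(K^\eta\setminus K^{-\eta})\le Cy^{2/3}.
\end{equation}

\emph{Step 1: a deterministic start.} By Lemma~\ref{lem:stab} and Markov's inequality,
\[
\pi(K^{-\eta})-E_kw(x)^2y^{-2}\le\MK^k(x,K)\le\pi(K^\eta)+E_kw(x)^2y^{-2}.
\]
Replace $\pi$ by $\mu$ at cost $\rho_*$, use \eqref{eq:shell}, and take $y=(E_kw(x)^2)^{3/8}$. This gives
\begin{equation}
\label{eq:point}
|\MK^k(x,K)-\mu(K)|\le\rho_*+CE_k^{1/4}w(x)^{1/2}.
\end{equation}
For $x=U_0$ and $k=n$, the last term is $C\cR_n$. It therefore suffices to prove that $\rho_*\le C\epsilon$.

\emph{Step 2: summing the defect.} The measure $\nu=\mu\MK-\mu$ has total mass zero, so
\[
\nu\MK^k(K)=\int\bigl(\MK^k(x,K)-\mu(K)\bigr)\nu(dx).
\]
By \eqref{eq:point} and $w\ge1$, we get $|\nu\MK^k(K)|\le\Delta\rho_*+C\Delta E_k^{1/4}$. We also have $|\nu\MK^k(K)|\le\Delta$. Since $\mu\MK^m-\mu=\sum_{k<m}\nu\MK^k$, $D\ge2$ and $\alpha a\le1$, it follows that
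\begin{equation}
\label{eq:tele}
\rho(\mu\MK^m,\mu)\le m\Delta\rho_*+C\Delta\sum_{k\ge0}\min(1,E_k^{1/4})\le m\Delta\rho_*+C\epsilon .
\end{equation}

\emph{Step 3: closing the recursion.} Let $\phi_\pm=\eta^{-1}\int_0^\eta\ind_{K^{\pm t}}\,dt$. These functions are $\eta^{-1}$-Lipschitz. They satisfy $\phi_-\le\ind_K\le\phi_+$, with equality outside $K^\eta\setminus K^{-\eta}$. Since $\mu(\R^d)=1$ and $\norm\mu_w\le4$, Lemma~\ref{lem:stab} gives
\[
|\pi(\phi_\pm)-\mu\MK^m(\phi_\pm)|\le\int|\pi(\phi_\pm)-\MK^m\phi_\pm(x)|\,|\mu|(dx)\le4E_m^{1/2}/y .
\]
Each $\phi_\pm$ is an average of indicators of convex sets, so $|\mu\MK^m(\phi_\pm)-\mu(\phi_\pm)|\le\rho(\mu\MK^m,\mu)$. By \eqref{eq:shell}, $|\mu(\phi_\pm)-\mu(K)|\le Cy^{2/3}$. Take $y=E_m^{3/10}$, and use $\pi(\phi_-)\le\pi(K)\le\pi(\phi_+)$ and \eqref{eq:tele}. We obtain
\[
\rho_*\le m\Delta\rho_*+C\epsilon+CE_m^{1/5}\qquad\text{for all }m\ge1 .
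\]
Suppose that $\epsilon<1$, and choose $m=\lceil(\alpha a)^{-1}\log(D\epsilon^{-5})\rceil$. Then $E_m^{1/5}\le\epsilon$ and $m\Delta\le C\epsilon(1+\log(1/\epsilon))$. Hence there is an absolute $\epsilon_0\in(0,1)$ such that $m\Delta\le1/2$ whenever $\epsilon\le\epsilon_0$, and in that case $\rho_*\le C\epsilon$. If $\epsilon>\epsilon_0$, then $\rho_*\le3\le3\epsilon/\epsilon_0$. \qed

\end{document}
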